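# Event-Triggered Consensus Without a Timer: Random Thresholds for Single-Input Agents of Order at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies consensus of linear agents on a strongly connected directed graph. Each agent resamples its relative measurement when the sampling error reaches a fraction of that measurement, with no timer, offset or common clock. The agents have one input, their loop transfer function is minimal with relative degree one, and all initial relative measurements are nonzero. First, on every non-complete graph, any thresholds fixed in advance admit a Zeno solution, which disproves a published claim. Second, for agents of order at least two, drawing each threshold uniformly from an arbitrarily short interval excludes Zeno behavior almost surely, from every such initial state. Third, for almost all stabilizing coupling gains and sufficiently small thresholds, the same rule gives exponential consensus and, almost surely, a positive minimum inter-event time. The restriction on the order cannot be removed.

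**Index Terms**—Event-triggered control, multi-agent systems, Zeno behavior, minimum inter-event time, randomization.

## I. Introduction

An event-triggered multi-agent system should reach agreement asymptotically while its inter-event intervals stay bounded away from zero. The most direct design is a local version of Tabuada's rule [2]. Agent $i$ holds a sample of its relative measurement $p_i$ and refreshes it just often enough for the sampling error $\epsilon_i$ to satisfy
$$\|\epsilon_i(t)\|\le\eta\|p_i(t)\|,\qquad 0<\eta<1. \tag{1}$$
For small $\eta$, this bound preserves the Lyapunov estimates of the continuous-time design. The difficulty is whether it can be maintained.

Khan, Chen and Yan [1] reduce output synchronization of heterogeneous nonlinear agents to consensus of linear reference models and local regulation. For the consensus step they argue that there is "no free lunch": the valid designs that achieve both goals all pay an additional cost, and those that claim to pay none have flawed proofs. We examine this position for their class of reference models. The question has two parts.

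*Problem 1 - Exclusion of Event Accumulation*

Triggering at equality in (1) was asserted to be Zeno-free for integrators by Fan et al. [3], and for general linear agents by Hu, Liu and Feng [4]. Sun et al. [5] refuted the first assertion, the obstruction being a zero crossing of $p_i$. The authors of [1] pointed to an error in the proof of the second, without deciding whether its conclusion holds. Borgers and Heemels [6] showed that decentralized relative thresholds lack uniform event separation. That leaves open whether (1) can be maintained along a given solution.

We show that the conclusion of [4] is false. On every non-complete strongly connected graph, each threshold sequence fixed in advance has a Zeno solution. We then show that an arbitrarily small random perturbation of the thresholds repairs the rule for agents of order at least two. The reason is that a solution can accumulate events only if its present state predicts thresholds that have not yet been drawn. The repair needs no information about the network, and it preserves (1).

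*Problem 2 - Consensus with a Positive Minimum Inter-Event Time*

The requirement in [1] is stronger than the absence of accumulation: the infimum of the inter-event intervals must be positive. The survey [7] discusses this distinction. Established remedies include decaying offsets [8], event detection on a common clock [9], and timers computed from global data [1], [10]. Internal clock-like variables give a designable lower bound [11], and adaptive protocols with decaying offsets exclude accumulation without global data [12]. None of these mechanisms enforces (1).

Our main result is that random thresholds also meet the stronger requirement. It holds on every strongly connected directed graph, for agents of order at least two, almost all stabilizing gains, and sufficiently small $\eta$. As in [1] and [4], the admissible size of $\eta$ depends on the network. The lower bound for a whole solution is random and depends on the initial state. After a transient whose duration has an exponential tail, a deterministic bound applies.

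Randomized transmission has been used before for estimation [13] and against jamming [14]. The idea that noise drives a process away from an unstable set is familiar from stochastic approximation [15], and small-threshold expansions of inter-event times appear in [16]. The forms of these ideas needed here are proved below.

Section II formulates the problems and proves the negative results. Sections III and IV solve Problems 1 and 2. Section V revisits the example of [1], and Section VI concludes.

## II. Problem Formulation

Consider $N\ge2$ agents
$$\dot v_i=Av_i+B\mu_i,\qquad \mu_i=g_iKp_i^{\rm c},\qquad p_i=\sum_{j\ne i}a_{ij}(v_j-v_i), \tag{2}$$
with $v_i\in\mathbb R^q$, $\mu_i\in\mathbb R$, gains $g_i>0$ and edge weights $a_{ij}\ge0$. The held sample is $p_i^{\rm c}(t)=p_i(t_{ik})$ for $t\in[t_{ik},t_{i,k+1})$, and $\epsilon_i=p_i^{\rm c}-p_i$. The events are given by $t_{i0}=0$ and
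$$t_{i,k+1}=\inf\{t>t_{ik}:\ \|p_i(t_{ik})-p_i(t)\|\ge\eta_{ik}\|p_i(t)\|\}. \tag{3}$$
The norm $\|\cdot\|$ is Euclidean.

All thresholds $\eta_{ik}$ lie in $[\underline\eta,\eta]$, where $\underline\eta=(1-\delta)\eta$ and $\eta,\delta\in(0,1)$. They are *prescribed* if the array $(\eta_{ik})$ is fixed in advance. The rule of [4] is the case $\eta_{ik}=\eta_i$. They are *random* if they are independent and uniform on $[\underline\eta,\eta]$, with $\eta_{ik}$ revealed at time $t_{ik}$.

**Assumption 1.** $(A,B)$ is controllable, $(A,K)$ is observable, and $KB\neq0$.

**Assumption 2.** The graph is strongly connected.

Both assumptions are in force throughout, and both hold in [1]. There the spectrum of $A$ is imaginary, and $K=B^{\rm T}P$ for a Riccati solution $P>0$. Thus $KB>0$ and $A-\lambda BK$ is Hurwitz for large $\lambda$, which forces controllability and observability.

Let $\mathcal L$ be the Laplacian, and let $\mathbf r$ be its positive left null vector with entries summing to one. Put $H=[h_{ij}]=\mathcal L\,{\rm diag}(g_1,\dots,g_N)$ and $F=I\otimes A-H\otimes BK$. The stacked vector $p=-(\mathcal L\otimes I)v$ ranges over $\mathcal X=\{p:\sum_i\mathbf r_ip_i=0\}$ and satisfies
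$$\dot p=(I\otimes A)p-(H\otimes BK)p^{\rm c}=Fp-(H\otimes BK)\epsilon. \tag{4}$$

An initial state $p(0)\in\mathcal X$ is *admissible* if $p_i(0)\neq0$ for all $i$. Otherwise (3) returns $t_{i1}=0$. From an admissible state, the solution is constructed uniquely, event by event, on a maximal interval $[0,T)$. It satisfies (1), and $p_i(t)\ne0$ because $\|p_i\|\ge\|p_i^{\rm c}\|/2$. Moreover,
$$\|\dot p\|\le\Lambda\|p\|,\qquad \Lambda=\|A\|+2\|H\|\|BK\|. \tag{5}$$

**Problem 1 - Exclusion of Event Accumulation:** Choose the thresholds so that $T=\infty$.

**Problem 2 - Consensus with a Positive Minimum Inter-Event Time:** Choose the thresholds so that $T=\infty$,
$$\inf_{i,k}\,(t_{i,k+1}-t_{ik})>0, \tag{6}$$
and, for some trajectory $v_\infty$,
$$v_i(t)-v_\infty(t)\to0\ \text{ for all } i,\qquad \dot v_\infty(t)-Av_\infty(t)\to0. \tag{7}$$

Problem 2 is the reference model consensus problem of [1], including its condition on inter-event times. We first identify what cannot be achieved.

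**Theorem II.1.** *Suppose the graph is not complete.*

*(i) For every array of prescribed thresholds, there is an admissible initial state with $T<\infty$.*

*(ii) If $q=1$, there is a nonempty open set of admissible initial states from which no choice of sampling times maintains (1) for all time without accumulation.*

*Proof.* Choose $i\ne l$ with $a_{il}=0$. Agent $i$ has an in-neighbor, so $N\ge3$. Set $p_j(0)=B$ for $j\notin\{i,l\}$. Let $p_i(0)$ be small and nonzero, and determine $p_l(0)$ from $p(0)\in\mathcal X$.

The vectors $p_j(0)$, $j\neq i$, are bounded away from zero. By (5), these agents have no event in an interval $(0,T_0]$ that does not depend on the small vector $p_i(0)$. During this interval,
$$\dot p_i=Ap_i+b-h_{ii}BKp_i^{\rm c},\qquad b=KB\Big(\sum_ja_{ij}g_j\Big)B\ne0. \tag{8}$$

(i) Choose $\kappa>0$ with $1-3\kappa>\eta(1+\kappa)$. For $0<T_1<T_0$, let $\mathcal Y$ be the set of Lipschitz curves $y:[0,T_1]\to\mathbb R^q$ with $y(T_1)=0$ and $\|\dot y-b\|\le\kappa\|b\|$ almost everywhere. It is convex and compact in the uniform norm. Its curves vanish only at $T_1$.

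Apply (3), with the thresholds of agent $i$, to a curve $y\in\mathcal Y$. Given a sampling time $t_k<T_1$, the function
$$t\mapsto\|y(t)-y(t_k)\|-\eta_{ik}\|y(t)\|$$
is negative at $t_k$ and positive at $T_1$. Its derivative between these times is at least $(1-3\kappa-\eta(1+\kappa))\|b\|>0$. Hence it has a unique zero $t_{k+1}<T_1$, which by induction depends continuously on $y$. The curve must vanish at $\lim t_k$, so $t_k\to T_1$.

Let $y^{\rm c}$ be the resulting held signal, and define
$$(\Psi y)(t)=-\int_t^{T_1}\big(Ay+b-h_{ii}BKy^{\rm c}\big)\,d\tau .$$
The map $\Psi$ is continuous by dominated convergence. Since $\|y\|,\|y^{\rm c}\|\le2T_1\|b\|$, it maps $\mathcal Y$ into itself for small $T_1$. Schauder's theorem gives a fixed point $y$. With $p_i(0)=y(0)$, this curve solves (8) and (3), and its events accumulate at $T_1$.

(ii) Take $p_i(0)=-sb$ with $s>0$ small, and consider any initial state within distance $s^2$ of the resulting one. Suppose (1) holds on $[0,2s]$ with finitely many events. Then $p_i$ cannot vanish there. By (5), however, $p$ and $p^{\rm c}$ stay within $O(s)$ of $p(0)$. Thus $\dot p_i=b+O(s)$, and the scalar $p_i$ changes sign, a contradiction. ∎

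**Remark II.1.** Suppose agents broadcast their samples, as in [1]. Then agent $i$ can compute $p_i(t)$ from the $i$th row of (4). Rule (3) therefore needs no continuous communication.

## III. Problem 1 - Exclusion of Event Accumulation

Two deterministic lemmas describe a solution whose events accumulate. Several agents may accumulate events at the same instant, and the first lemma finds one that approaches zero with nonzero speed.

**Lemma III.1.** *Suppose $T<\infty$, and let $Z$ be the set of agents with infinitely many events. Then $p$ extends continuously to $T$, and $p_j(T)=0$ for $j\in Z$. Define*
$$c_j=-\sum_{l\notin Z}h_{jl}Kp_l^{\rm c}(T^-),\qquad j\in Z. \tag{9}$$
*The set $J=\{j\in Z:c_j\ne0\}$ is nonempty.*

*Proof.* By (5), $p$ is Lipschitz on $[0,T)$. For $j\in Z$, let $k\to\infty$ in
$$\|p_j(t_{jk})-p_j(t_{j,k+1})\|=\eta_{jk}\|p_j(t_{j,k+1})\| \tag{10}$$
to obtain $p_j(T)=0$. If $J$ were empty, the subvector $p_Z$ would satisfy $\|\dot p_Z\|\le\Lambda\|p_Z\|$ after the last event outside $Z$. It could then not reach zero in finite time. ∎

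For a decreasing positive summable sequence $x=(x_m)_{m\ge0}$, put
$$\Phi(x)=\frac12\sum_{m\ge0}x_m\big(\min\{x_m,1\}^2-\min\{x_{m+1},1\}^2\big).$$
Let $\pi^{jk}$ be the sequence $\pi_m^{jk}=\prod_{n=0}^{m-1}(1+\eta_{j,k+n})^{-1}$, and let $U_{jk}=\Phi(\pi^{jk})$. Thus $U_{jk}$ depends only on $\eta_{jk},\eta_{j,k+1},\dots$. The next lemma says that accumulation makes this quantity predictable without those thresholds.

**Lemma III.2.** *Let $q\ge2$. Fix an admissible initial state, sets $J\subset Z$, and $i\in J$. There are measurable functions $Y_k$ of the threshold array, with $Y_k$ not involving $\eta_{ik},\eta_{i,k+1},\dots$, such that*
$$U_{ik}-Y_k\to0\qquad(k\to\infty)$$
*whenever $T<\infty$ and the sets in Lemma III.1 are $Z$ and $J$.*

*Proof.* Consider such a solution. The constants in the estimates may depend on it.

For $j\in Z$, both $p_j(T-s)$ and $p_j^{\rm c}(T-s)$ are $O(s)$ as $s\downarrow0$. Integrating (4) gives
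$$p_j(T-s)=-sc_jB+O(s^2). \tag{11}$$
In particular, $p_j^{\rm c}(T-s)=O(s^2)$ for $j\in Z\setminus J$. For $j\in J$, put $s_{jk}=T-t_{jk}$. By (10) and (11),
$$s_{j,k+1}=\frac{s_{jk}}{1+\eta_{jk}}+O(s_{jk}^2). \tag{12}$$
Let $\hat s_j(s)=s_{jk}$ for $s\in(s_{j,k+1},s_{jk}]$. Near $T$, agent $i$ obeys $\dot p_i=Ap_i+B(c_i+w)$, where
$$w(T-s)=\sum_{j\in J}\rho_j\hat s_j(s)+O(s^2),\qquad \rho_j=h_{ij}c_jKB. \tag{13}$$
Note that $\rho_i\neq0$.

Since $q\ge2$, the vectors $B$ and $AB$ are independent. Choose a row vector $\ell$ with $\ell B=0$ and $\ell AB=1$. For large $k$, let $\sigma=s_{ik}$, and let $y$ solve
$$\dot y=Ay+c_iB,\qquad y(0)=p_i(t_{ik}).$$
Because $p_i(T)=0$, variation of constants gives
$$y(\sigma)=-\int_0^\sigma e^{As}Bw(T-s)\,ds=O(\sigma^2).$$
As $\ell e^{As}B=s+O(s^2)$, it follows from (13) that
$$-\ell y(\sigma)=\sum_{j\in J}\rho_j\int_0^\sigma s\,\hat s_j(s)\,ds+O(\sigma^4). \tag{14}$$

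The remaining time $\sigma$ depends on future thresholds. We replace it by
$$\tilde\sigma=\|p_i(t_{ik})\|/\|c_iB\|=\sigma+O(\sigma^2).$$
Between $\sigma$ and $\tilde\sigma$ we have $y=O(\sigma^2)$, and hence $\ell\dot y=\ell Ay=O(\sigma^2)$. Therefore
$$\ell y(\tilde\sigma)=\ell y(\sigma)+O(\sigma^4). \tag{15}$$

For $j\in J$, let $k_j$ index the last event of agent $j$ at or before $t_{ik}$. The $j$th integral in (14) equals $\sigma^3\Phi(x^j)$, where $x^j_m=s_{j,k_j+m}/\sigma$. Define
$$\tilde x^j=\Big(1+\frac{t_{ik}-t_{jk_j}}{\tilde\sigma}\Big)\pi^{jk_j}.$$
By (12), $x_m^j-\tilde x_m^j\to0$ for each $m$ as $k\to\infty$. For large $k$, both sequences are bounded by a fixed multiple of $(1+\underline\eta/2)^{-m}$. Thus $\Phi(x^j)-\Phi(\tilde x^j)\to0$. Since $\Phi(\tilde x^i)=U_{ik}$, equations (14) and (15) give $U_{ik}-Y_k\to0$ for
$$Y_k=-\frac1{\rho_i}\Big(\frac{\ell y(\tilde\sigma)}{\tilde\sigma^3}+\sum_{j\in J\setminus\{i\}}\rho_j\Phi(\tilde x^j)\Big). \tag{16}$$

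To define $Y_k$ for every threshold array, use (16) with the numbers (9) evaluated at $t_{ik}$ instead of $T^-$. Put $Y_k=0$ if that event is never reached or the resulting $c_i$ is zero. On the solutions considered above, this changes nothing for large $k$. Now $Y_k$ uses only the solution up to $t_{ik}$ and the thresholds of the other agents. Neither involves $\eta_{ik},\eta_{i,k+1},\dots$. ∎

**Theorem III.1.** *Let $q\ge2$ and let the thresholds be random. For all gains $g_i>0$, all $\eta,\delta\in(0,1)$, and every admissible initial state, $T=\infty$ almost surely.*

*Proof.* By Lemma III.1, the event $\{T<\infty\}$ is a finite union of events $\Omega_{Z,J}$ on which the sets $Z$ and $J\neq\emptyset$ are fixed. Take one of them and choose $i\in J$.

The law of $U_{ik}$ does not depend on $k$. With $a=(1+\eta_{ik})^{-1}$,
$$U_{ik}=\tfrac12(1-a^2)+a^3U_{i,k+1}.$$
Here $a$ has a density and is independent of $U_{i,k+1}$. For each value of $U_{i,k+1}$, the right side is a nonconstant polynomial in $a$. Hence $U_{ik}$ has no atoms, and
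$$Q(\varepsilon):=\sup_{y\in\mathbb R}\mathbb P(|U_{ik}-y|\le\varepsilon)\to0\qquad(\varepsilon\downarrow0).$$
The variables $Y_k$ and $U_{ik}$ are independent. Lemma III.2 and Fatou's lemma give
$$\mathbb P(\Omega_{Z,J})\le\liminf_{k\to\infty}\mathbb P(|U_{ik}-Y_k|\le\varepsilon)\le Q(\varepsilon).$$
Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Remark III.1.** Theorems II.1 and III.1 differ in the order of their quantifiers. On a non-complete graph, every threshold array fails for some initial state. For each initial state, the arrays that fail have probability zero.

## IV. Problem 2 - Consensus with a Positive Minimum Inter-Event Time

Theorem III.1 still allows the intervals to shrink as $t\to\infty$. This can happen only if some $\|p_i\|/\|p\|$ becomes small. Indeed, suppose $\|p_i\|\ge\kappa\|p\|$ on an inter-event interval of agent $i$ of length $\tau$. Then $\|\dot p_i\|\le(\Lambda/\kappa)\|p_i\|$ there. Gronwall's inequality and (10) give $\underline\eta\le e^{\Lambda\tau/\kappa}-1$, so
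$$\tau\ge\frac\kappa\Lambda\ln(1+\underline\eta)\ge\frac{\kappa(1-\delta)}{2\Lambda}\,\eta. \tag{17}$$
We construct an invariant cone on which such a bound holds for every agent. We then show that the solution enters it almost surely.

Call $g=(g_1,\dots,g_N)$ *stabilizing* if $F$ is Hurwitz on $\mathcal X$. Call it *regular* if, in addition:

- **(R1)** the nonzero eigenvalues of $H$ are simple, and their left and right eigenvectors have no zero entry;
- **(R2)** the eigenvalues of $F$ on $\mathcal X$ are simple, and two distinct ones have equal real parts only if they are conjugate.

For the Riccati gain of [1], $A-\lambda BK$ is Hurwitz whenever ${\rm Re}\,\lambda$ is large. The nonzero eigenvalues of $H$ have positive real parts, so in that case every large multiple of a positive vector is stabilizing.

**Lemma IV.1.** *Lebesgue-almost every stabilizing gain vector is regular.*

*Proof.* Every proper principal minor of an irreducible singular M-matrix is positive [17, Ch. 6]. This applies to the minors $\det\mathcal L_S$. The nonzero eigenvalues of $H$ are the roots of
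$$\chi(\lambda)=\frac{\det(\lambda I-H)}{\lambda}=\sum_{k=0}^{N-1}(-1)^ke_k\lambda^{N-1-k},\qquad e_k=\sum_{|S|=k}\det\mathcal L_S\prod_{j\in S}g_j .$$
The lexicographically leading monomial of $e_k$ is $g_1\cdots g_k$. Hence $e_1,\dots,e_{N-1}$ are algebraically independent, and their Jacobian has full rank almost everywhere. Preimages of null sets under $g\mapsto\chi$ are therefore null. In particular, $\chi$ has simple roots for almost all $g$.

Next we show that $\chi$ is irreducible in $\mathbb C[\lambda,g]$. Suppose $\chi=f_1f_2$ nontrivially. The factors are homogeneous and can be taken monic in $\lambda$. Since $\chi$ has degree one in each $g_j$, the indices split into sets $S_1,S_2$ according to the factor containing $g_j$. Neither set is empty, because $\lambda$ does not divide $\chi$. Setting $g_j=0$ on $S_2$ gives
$$\lambda^{1+\deg f_2}f_1=\lambda^{|S_2|}\det(\lambda I-H_{S_1}).$$
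The last determinant is not divisible by $\lambda$, so $\deg f_1\ge|S_1|$. Likewise $\deg f_2\ge|S_2|$. This contradicts $\deg\chi=N-1$.

If a left or right eigenvector of $H$ vanishes at $i$, its eigenvalue is also an eigenvalue of $H$ with row and column $i$ deleted. The characteristic polynomial of that submatrix does not contain $g_i$, whereas the irreducible polynomial $\chi$ does. Their resultant in $\lambda$ is thus a nonzero polynomial in $g$. This proves (R1) almost everywhere.

For (R2), write $K(sI-A)^{-1}B=n(s)/d(s)$ with $d(s)=\det(sI-A)$. By Assumption 1, $n$ and $d$ are coprime and $\deg n=q-1$. The eigenvalues of $F$ on $\mathcal X$ are the roots of $d+\lambda n$, as $\lambda$ runs over the roots of $\chi$.

The $q$ local root branches of $d+\lambda n$ satisfy no nontrivial affine relation with constant coefficients. To see this, note that $d(s)+\lambda n(s)$ is irreducible, so analytic continuation permutes the branches transitively. Exactly one root is unbounded as $\lambda\to\infty$. A branch with a nonzero coefficient in the relation can be continued to that root, while the other branches remain bounded. This is impossible.

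Outside a closed null set of real monic polynomials $\chi$, the roots $\lambda_1,\dots,\lambda_{N-1}$ are distinct, and so are the $q(N-1)$ associated eigenvalues. Near such a polynomial, the real roots and the real and imaginary parts of the conjugate pairs are analytic coordinates. Suppose two distinct, nonconjugate eigenvalues $\nu,\nu'$ have equal real parts on a set of positive measure in a small coordinate ball. By analyticity,
$$\nu+\bar\nu-\nu'-\bar\nu'=0$$
throughout the ball. Each term is itself a root branch evaluated at one of the $\lambda_j$. Complexifying the coordinates, the identity persists for independent complex $\lambda_j$. Vary only the variable belonging to $\nu$. This gives a nontrivial affine relation among the branches, a contradiction. ∎

From now on, fix $q\ge2$, a regular $g$, and $\delta\in(0,1)$. Let $\nu$ be an eigenvalue of $F$ on $\mathcal X$ with largest real part $\alpha<0$. Its right and left eigenvectors have the forms $\varphi\otimes\zeta$ and $\psi\otimes\omega$. Here $\varphi,\psi$ are eigenvectors of $H$ for some $\lambda\ne0$, and $\zeta,\omega$ are eigenvectors of $A-\lambda BK$ for $\nu$. The coordinate $z=(\psi\otimes\omega)p$ satisfies
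$$\dot z=\nu z+\sum_i\beta_iK\epsilon_i,\qquad \beta_i=-\lambda\psi_i\,\omega B. \tag{18}$$
Controllability gives $\omega B\ne0$, so every $\beta_i$ is nonzero by (R1).

Write $\mathcal X=E\oplus E'$. The first summand is the real invariant subspace of $\nu$ and $\bar\nu$, and the second is $\{p\in\mathcal X:z=0\}$. Let $\Pi$ project onto $E'$ along $E$. By (R2), there are $\gamma>0$ and an inner product on $E'$ with $\langle x,Fx\rangle_*\le(\alpha-\gamma)\|x\|_*^2$. Define a norm and a ratio by
$$|p|=|z|+\|\Pi p\|_*,\qquad u=|z|/|p|.$$

**Lemma IV.2.** *There are $C,C_1,\kappa>0$ and $u_1\in(\frac12,1)$, independent of $\eta$, with the following properties.*

*(i) If $u\ge u_1$, then $\|p_i\|\ge\kappa\|p\|$ for all $i$.*

*(ii) For all sufficiently small $\eta$, every solution satisfies $|p(t)|\le e^{\alpha t/2}|p(0)|$. It also satisfies $\dot u\ge C\eta$ at almost every time at which $C_1\eta\le u\le u_1$.*

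*Proof.* (i) By compactness, it suffices to show that a nonzero $p\in E$ has no zero block. If $\nu$ is real, the blocks are nonzero multiples of $\zeta$, by (R1).

Otherwise $p_i={\rm Re}(c\varphi_i\zeta)$ for some $c\neq0$. If this block vanishes, $\zeta$ can be rescaled to be real. The imaginary part of $(A-\nu I)\zeta=\lambda(K\zeta)B$ then shows that $\zeta$ is parallel to $B$. The real part shows that $AB$ is parallel to $B$. This contradicts controllability, since $q\ge2$.

(ii) By (1) and (4), there is $C>0$ such that, almost everywhere,
$$\Big|\tfrac d{dt}|z|-\alpha|z|\Big|\le C\eta|p|,\qquad \tfrac d{dt}\|\Pi p\|_*\le(\alpha-\gamma)\|\Pi p\|_*+C\eta|p|.$$
Consequently $\frac d{dt}|p|\le(\alpha+2C\eta)|p|$ and
$$\dot u\ge\gamma u(1-u)-C\eta .$$
Take $C_1=4C/\gamma$. For small $\eta$, the concave function $\gamma u(1-u)$ is at least $2C\eta$ at both ends of $[C_1\eta,u_1]$, and hence throughout. ∎

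It remains to leave the layer $u<C_1\eta$. Both its width and the influence of the thresholds are of order $\eta$, so we compute that influence to first order.

A *configuration* consists of $p$, the held samples and the current thresholds at some instant, after any events at that instant. The dynamics are invariant under time shifts and scaling. We may therefore restart from a configuration at time $0$, normalized by $|p(0)|=1$.

A *plan* on $[0,S]$ is a family of piecewise constant functions $\theta_j:[0,S]\to\{1-\delta,1\}$. A normalized solution *follows* the plan if
$$|\eta_{jk}-\eta\theta_j(t_{jk})|\le\eta^2\quad\text{whenever } 0<t_{jk}\le S\text{ and }\|p_j(t_{jk})\|\ge\eta. \tag{19}$$

For $x\in\mathcal X$, let $\bar p(t)=e^{Ft}x$ and
$$m_j(t;x)=\|\bar p_j(t)\|\,\frac{\dot{\bar p}_j(t)}{\|\dot{\bar p}_j(t)\|},$$
with value zero when the denominator vanishes. Each $\bar p_j$ is analytic and tends to zero. Thus either $\bar p_j\equiv0$, or both $\bar p_j$ and $\dot{\bar p}_j$ have only isolated zeros.

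**Lemma IV.3.** *Fix a plan on $[0,S]$. Consider normalized solutions $p^n$ on $[0,S]$ that follow it, with $\eta=\eta_n\to0$ and $p^n(0)\to x$. Then, for each $j$,*
$$\frac1{\eta_n}\int_0^Se^{-\nu t}\epsilon_j^n(t)\,dt\to-\frac12\int_0^Se^{-\nu t}\theta_j(t)m_j(t;x)\,dt.$$

*Proof.* By (1) and (4), $p^n\to\bar p$ and $\dot p^n\to\dot{\bar p}$ uniformly. Also $\|\epsilon_j^n\|/\eta_n\le\|p_j^n\|$, which settles the case $\bar p_j\equiv0$. In the other case, this bound allows us to discard small neighborhoods of finitely many times. It therefore suffices to prove the limit on a compact interval $I\subset(0,S)$ containing no zero of $\bar p_j$ or $\dot{\bar p}_j$ and no jump of $\theta_j$.

For some $c>0$ and all large $n$, we have $\|p_j^n(t)-p_j^n(t')\|\ge c|t-t'|$ when $t,t'$ are near $I$ and $|t-t'|\le c$. Between events, $p_j^n$ varies by $O(\eta_n)$. Hence every inter-event interval meeting $I$ has length $O(\eta_n)$, and (19) applies to its threshold.

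On such an interval, starting at $t'$,
$$\epsilon_j^n(t)=-(t-t')\big(\dot{\bar p}_j(t')+o(1)\big),$$
uniformly over these intervals. By (10) and (19), its length is
$$\eta_n\big(\theta_j(t')\|\bar p_j(t')\|/\|\dot{\bar p}_j(t')\|+o(1)\big).$$
The mean of $\epsilon_j^n/\eta_n$ over the interval is therefore $-\frac12\theta_j(t')m_j(t';x)+o(1)$. Summing over the intervals gives a Riemann sum for the stated limit. ∎

**Lemma IV.4.** *There is $S\ge1$ such that the following holds for all sufficiently small $\eta$. For each normalized configuration with $u(0)<C_1\eta$, there is a plan such that every solution on $[0,S]$ that starts from this configuration and follows the plan has $u(S)\ge C_1\eta$.*

*Proof.* For $|x|=1$, define
$$\Delta(x)=\max_{i}\max_{0\le t_1\le1}\Big|\beta_i\int_0^{t_1}e^{-\nu t}Km_i(t;x)\,dt\Big|.$$
If $\Delta(x)=0$, then $K\dot{\bar p}_i\equiv0$ for all $i$. In that case $\ddot{\bar p}_i=A\dot{\bar p}_i$, and observability gives $\dot{\bar p}=0$. This is impossible because $F$ is invertible on $\mathcal X$.

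If $x_n\to x$, then $m_i(t;x_n)\to m_i(t;x)$ boundedly for almost every $t\in[0,1]$, whether or not $\bar p_i\equiv0$. Thus $\Delta$ is continuous and has a minimum $\Delta_0>0$. Choose $S\ge1$ with
$$4C_1e^{-\gamma S}<\delta\Delta_0. \tag{20}$$

Suppose the lemma fails for this $S$. Then there are $\eta_n\to0$ and normalized configurations with $u(0)<C_1\eta_n$ from which every plan is followed by some solution with $u(S)<C_1\eta_n$. Passing to a subsequence, $p^n(0)\to x\in E'$ with $|x|=1$.

Let $i$ and $t_1$ attain $\Delta(x)$, and compare two plans. In the first, every $\theta_j$ equals $1-\delta$. The second differs only in that $\theta_i=1$ on $[0,t_1]$. Let $z_n$ and $\tilde z_n$ belong to failing solutions for these plans. They have the same initial value, so (18) and Lemma IV.3 give
$$\frac{|e^{-\nu S}(\tilde z_n(S)-z_n(S))|}{\eta_n}\to\frac\delta2\Delta(x)\ge\frac\delta2\Delta_0 .$$
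On the other hand, $|z_n(S)|<C_1\eta_n|p^n(S)|$ and $|p^n(S)|\to|e^{FS}x|\le e^{(\alpha-\gamma)S}$. The same bound holds for $\tilde z_n$. The limit above is therefore at most $2C_1e^{-\gamma S}$, contradicting (20). ∎

**Theorem IV.1.** *Let Assumptions 1 and 2 hold, let $q\ge2$, and let $\delta\in(0,1)$. Let $g$ be regular, as almost every stabilizing gain vector is. There are $\eta_0,c>0$ such that, for random thresholds with $0<\eta\le\eta_0$ and every admissible initial state:*

*(i) Almost surely, $T=\infty$, condition (6) holds, and the limits in (7) hold exponentially fast. Thus Problem 2 is solved.*

*(ii) There is a random time $T_*$ such that every inter-event interval beginning after $T_*$ has length at least $c\eta$. Moreover, $\mathbb P(T_*>t)\le Me^{-t/M}$, where $M$ may depend on $\eta$ but not on the initial state.*

*Proof.* Take $\eta_0<\delta$ small enough for Lemmas IV.2 and IV.4. By Theorem III.1, $T=\infty$ almost surely. By Lemma IV.2, $p$ and $p^{\rm c}$ decay exponentially. Put $v_\infty=\sum_i\mathbf r_iv_i$. The kernel of $\mathcal L$ consists of the constant vectors, so $v_i-v_\infty$ is a linear function of $p$. Also $\dot v_\infty-Av_\infty=B\sum_i\mathbf r_i\mu_i$. This proves (7).

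Condition on the history up to time $nS$, and suppose $u(nS)<C_1\eta$. Restart and normalize the solution there, and take the plan from Lemma IV.4.

On $[0,S]$, the speed $\|\dot p\|$ is bounded independently of the configuration, by (5). After an event with $\|p_j\|\ge\eta$, the vector $p_j$ must move by at least $\underline\eta\eta/2$ before the next event of agent $j$. Hence (19) constrains at most $n_\eta$ thresholds, for a number $n_\eta$ independent of the configuration.

Given the past, each newly drawn threshold is uniform and meets its constraint with probability $\eta/\delta$. By successive conditioning, the plan is followed with probability at least $\varrho=(\eta/\delta)^{n_\eta}$. It follows that
$$\mathbb P\big(u(nS)<C_1\eta\text{ for }n=0,\dots,m\big)\le(1-\varrho)^m .$$

Once $u\ge C_1\eta$, Lemma IV.2(ii) shows that $u\ge u_1$ within a further time $1/(C\eta)$, and that this inequality persists. The first time $T_*$ at which $u\ge u_1$ therefore has the stated tail. Lemma IV.2(i) and (17) prove (ii), with $c=\kappa(1-\delta)/(2\Lambda)$.

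Almost surely, only finitely many intervals begin in $[0,T_*]$, and each has positive length. Together with (ii), this proves (6). ∎

The same analysis shows how exceptional the failures in Theorem II.1(i) are.

**Corollary IV.1.** *Under the hypotheses of Theorem IV.1:*

*(i) For $\eta\le\eta_0$, almost every threshold array, once prescribed, solves Problem 2 for Lebesgue-almost every initial state.*

*(ii) For almost every initial state, there is $\eta_1>0$, depending on that state, such that every threshold array with $\eta\le\eta_1$ solves Problem 2. This includes constant thresholds.*

*Proof.* Part (i) follows from Theorem IV.1 and Fubini's theorem.

For (ii), the set of $x\in\mathcal X$ for which $(e^{Ft})x$ has a zero $i$th block at some time is a smooth image of $\mathbb R\times\{p\in\mathcal X:p_i=0\}$. That space has dimension $\dim\mathcal X-q+1<\dim\mathcal X$, so the set is null. Take $x\notin E'$ outside these $N$ sets.

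Along $e^{Ft}x$, we have $u>u_1$ at some time $t_1$, and all blocks are bounded away from zero on $[0,t_1]$. By (1) and (4), the event-triggered solution stays within $O(\eta)$ of this trajectory on $[0,t_1]\cap[0,T)$. For small $\eta$, Lemma III.1 then gives $T>t_1$, and both properties persist. By Lemma IV.2, every ratio $\|p_i\|/\|p\|$ is bounded away from zero on $[0,T)$. Now (17) gives $T=\infty$ and (6), and (7) follows as before. ∎

**Remark IV.1.** On a non-complete graph, the infimum in (6) has no positive lower bound that is uniform over admissible initial states. In (8), the first interval of agent $i$ tends to zero as $p_i(0)\to0$. A hard bound valid from time zero for all initial states therefore requires relaxing (1), as a timer does.

## V. A Numerical Example

The reference models in the example of [1] lie on a directed ring of four agents with unit weights and gains $g_i=1$. Their matrices are
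$$A=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad B=\begin{bmatrix}0\\1\end{bmatrix},\qquad K=\begin{bmatrix}-1.12&5\end{bmatrix}.$$
Here $d(s)=s^2+1$ and $n(s)=5s+1.12$, so Assumption 1 holds. The matrix $H$ is circulant with nonzero eigenvalues $2$ and $1\pm\mathrm i$. Its eigenvectors are Fourier vectors, so (R1) holds.

Solving $d+\lambda n=0$ gives the eigenvalues of $F$ on $\mathcal X$, to three decimals:
$$-0.326\pm0.117\,\mathrm i,\qquad -0.335,\qquad -4.674\pm5.117\,\mathrm i,\qquad -9.665 .$$
The gains are therefore regular.

By Theorem II.1, rule (3) with the constant threshold $0.0425$ used in [1] has a Zeno solution on this ring. If the thresholds are drawn uniformly from $[0.0424,0.0425]$, Theorem III.1 excludes accumulation almost surely from every admissible initial state. If this interval is scaled down sufficiently, Theorem IV.1 also gives exponential consensus and (6). We have not estimated $\eta_0$ for this example.

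## VI. Conclusion

For the single-input agents considered here, on a non-complete strongly connected graph, the bound (1) can be maintained without Zeno behavior from every admissible initial state exactly when the agents have order at least two. No prescribed threshold array achieves this, while arbitrarily small randomization achieves it almost surely. For almost all stabilizing gains and small thresholds, the same rule gives exact consensus and an almost surely positive minimum inter-event time, without a timer, offset or common clock.

The results assume exact measurements and no disturbances. It remains open whether, for agents of order at least two, a fixed constant threshold is Zeno-free for almost every initial state.
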